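\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assum}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\bb}{\mathbf{b}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}

\title{Topology Learning of Loopy Networks with Latent Nodes\\
and Arbitrary Link Dynamics from Cyclostationary Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Large dynamical networks are measured at few of their nodes. Existing guarantees
for recovering the unmeasured part from cyclostationary data are confined to
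trees whose latent nodes are far apart. We show that second-order statistics can
determine a directed network with feedback loops in which almost every node is
latent. The links are unknown complex filters of arbitrary order, and the inputs
have unknown spectra of period $T$. Under conditions on the graph and the period,
and for generic parameters, the true network is the unique smallest one that
explains the observed spectrum at a single frequency. The conditions hold for a
rectangular lattice of any size, in any dimension at least two, that is measured
only on its boundary, as soon as $T\ge5$. They also hold for strong expanders of
degree $d$ on $n$ nodes, for every placement of $C\max\{\sqrt n,\,n/T,\,d\}$
sensors, where $C$ is an absolute constant. A consistent estimator of the full
topology follows.
\end{abstract}

\section{INTRODUCTION}

Oceans, buildings and power grids are driven by fluctuations whose statistics
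repeat daily or yearly. Their interaction structure usually has to be learned
without experiments, from sensors that cover a small part of the system. One
would like to recover the whole network: how many latent nodes there are, how
they are connected, and what dynamics lie on each link.

When every node is measured, Wiener filtering reveals the moral graph
\cite{MS}. Doddi, Deka and Salapaka \cite{DDS} treat cyclostationary inputs and
complex-valued links, and prune spurious edges under a condition on the phases
of the links. Following \cite{TDCS}, they admit latent nodes when the network is
a bidirected tree and these nodes are at least four hops from each other and
three from the leaves. At most a third of the nodes can then be latent. They
leave open the case of latent nodes in networks with loops.

Other approaches restrict the latent part or use more information. Sparse plus
low-rank decomposition needs few latent nodes \cite{VDS}, and recent work on
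cyclic Gaussian models assumes that latent nodes have no parents \cite{KNSK}.
General latent structure has been studied in static models whose mixing matrix
is supplied by non-Gaussianity or by many environments. Adams et al.\
\cite{AHZ} treat acyclic graphs, and Dai et al.\ \cite{DASZ} characterize
equivalence with cycles. Resistor lattices \cite{CM} and graphs carrying a heat
equation \cite{BILL} can be recovered from the boundary, but there the form of
the dynamics is prescribed. The theory of partial measurement in \cite{HGB}
assumes known inputs and a known graph.

\textbf{Contribution:} We address the open case of \cite{DDS} with unknown
inputs, an unknown directed graph and arbitrary link filters. The inputs may be
Gaussian. Theorem~\ref{thm:main} gives conditions under which the observed
spectrum generically determines the number of latent nodes, every directed edge,
and every link gain up to a rescaling of the latent signals. The true network is
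compared with \emph{all} directed networks that have no more parameters, whether
or not they are generic or satisfy the conditions. We verify the conditions in
two cases.
\begin{itemize}
\item A lattice whose whole interior is latent is identified for every $T\ge5$
(Theorem~\ref{thm:lattice}). The required period does not grow with the lattice.
A square lattice on $n$ nodes has fewer than $4\sqrt n$ boundary nodes.
\item A strong expander is identified from a fraction $O(1/T)$ of its nodes,
placed anywhere, down to $O(\sqrt n+d)$ sensors (Theorem~\ref{thm:expander}).
\end{itemize}
To our knowledge, no earlier result recovers a loopy network with arbitrary link
dynamics from passive second-order data at a vanishing fraction of its nodes.

The proof uses cyclostationarity as a source of information. Inputs of period
$T$ correlate $T$ frequencies, so one observes $T^2$ cross-spectral matrices that
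involve only $T$ values of each link. Independent vector analysis exploits the
same structure when there are as many sensors as sources \cite{AFPA}. Here the
sources far outnumber the sensors. We pass from local to global uniqueness by
comparing tangent spaces, an idea from rigidity theory \cite{Con} and tensor
identifiability \cite{CO}. We also use De Lathauwer's rank-one detecting map
\cite{DL}. Its known guarantees concern generic mixing matrices \cite{JLV},
and the mixing matrix of a sparse network is far from generic. Most of our work
goes into deriving the necessary rank conditions from the graph.

Section~\ref{sec:model} sets up the model. Section~\ref{sec:sig} recovers the
graph from the columns of the mixing matrix, and Section~\ref{sec:main} recovers
those columns from the spectrum. Section~\ref{sec:results} treats lattices and
expanders, and Section~\ref{sec:concl} concludes.

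\textbf{Notation:} $A^\top$ and $A^*$ are the transpose and conjugate transpose,
$\bb_j$ is the $j$th unit vector, and $\iota=\sqrt{-1}$. We identify $x\otimes y$
with $xy^\top$ and write $\wedge$ for the exterior product. A dot denotes a
directional derivative. A property is \emph{generic} if it holds outside the zero
set of a nonzero polynomial.

\section{Networked system with cyclostationary inputs and latent nodes}
\label{sec:model}

Consider a set $\V$ of $n$ nodes with dynamics
\begin{equation}\label{eq:model}
x_i=\sum_{j\ne i}h_{ij}*x_j+e_i,\qquad i\in\V .
\end{equation}
The impulse responses $h_{ij}$ are complex and absolutely summable. The graph
$\G=(\V,\E)$ has an edge $j\to i$ if $h_{ij}\neq0$, and $i$ is then a child of
$j$. We write $\deg j$ for the number of children of $j$, and $\partial X$ for the
set of children of nodes of $X$ that lie outside $X$. Only the $m$ nodes of a set
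$O\subset\V$, the \emph{sensors}, are measured. The others are \emph{latent}. The
inputs have zero mean and are mutually uncorrelated. Their correlations
$R_k(s,t)=\mathbb E[e_k(s)\overline{e_k(t)}]$ are absolutely summable in $s$ and
satisfy $R_k(s+T,t+T)=R_k(s,t)$, where $T\ge3$.

Let $H(\omega)$ be the matrix of frequency responses. Every network in this
article obeys three conventions: $I-H(\omega)$ is invertible, each latent node has
a directed path to a sensor, and the product of the gains around each directed
cycle has modulus less than one.

For gains $\theta\in\C^{\E}$, let $A(\theta)$ have unit diagonal, entry
$-\theta_{ij}$ for each edge $j\to i$, and zeros elsewhere. Let $P$ select the
rows in $O$, and put $G(\theta)=PA(\theta)^{-1}$. We call the column
$g_k(\theta)\in\C^m$ of $G(\theta)$ the \emph{signature} of node $k$. The identity
$GA=P$ reads
\begin{equation}\label{eq:rec}
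g_j=\sum_{i:\,j\to i}\theta_{ij}\,g_i+
\begin{cases}\bb_j,&j\in O,\\ 0,&j\notin O.\end{cases}
\end{equation}

Fix a frequency $\omega$. For $a,b\in\Z_T$ put $\omega_a=\omega+2\pi a/T$, let
$\theta_a$ be the vector of link gains at $\omega_a$, and define
\[
d_k^{ab}=\frac1T\sum_{t=0}^{T-1}\sum_{s\in\Z}R_k(s,t)\,
e^{-\iota\omega_as}e^{\iota\omega_bt}.
\]
Up to a unitary change of basis, the Hermitian matrix $D_k=(d_k^{ab})$ is the
spectral density of the lifted input used in \cite{DDS}. A change of summation
variables shows that a filter with frequency response $\mathsf h$ multiplies
$d^{ab}_k$ by $\mathsf h(\omega_a)\overline{\mathsf h(\omega_b)}$. The same
transform of the measured correlations therefore gives
\begin{equation}\label{eq:spec}
\Phi_{ab}=\sum_{k\in\V}d_k^{ab}\,g_k(\theta_a)\,g_k(\theta_b)^*,
\qquad a,b\in\Z_T .
\end{equation}
Our data is the Hermitian matrix $\Phi=(\Phi_{ab})$ of order $mT$. The
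\emph{parameters at $\omega$} are the $\theta_a$ and the $D_k$, regarded as real
variables. Since filters and input spectra are unrestricted, they range over a
set with nonempty interior. This is also true for real-valued networks when
$\omega\notin(\pi/T)\Z$.

Rescaling the latent signals replaces $A$ by $\Lambda^{-1}A\Lambda$ and $G$ by
$G\Lambda$, where $\Lambda$ is diagonal and equals one on $O$. The input spectra
absorb this change, so it cannot be detected. To remove it, choose one outgoing
edge at each latent node so that the chosen edges form a forest leading to $O$.
Let $\Theta\subset\C^\E$ be the affine space of gains equal to one on this forest.
Any gains that are nonzero on the forest can be rescaled into $\Theta$. Hence a
generic property that is invariant under rescaling is also generic in $\Theta$.
The number of real parameters left is
\[
N(\G)=nT^2+2T\,(|\E|-n+m).
\]
It increases strictly with $n$ and with $|\E|$, so only finitely many graphs have
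$N$ below a given bound.

Some parsimony is unavoidable, because latent signals can be added or mixed
without changing the data. We use the following notion.

\begin{defn}\label{def:id}
A network is \emph{identified at $\omega$} if the following holds. Let $\tilde\G$
be any graph with the same sensors and with $N(\tilde\G)\le N(\G)$. Give it any
parameters at $\omega$ that obey the conventions and produce the same $\Phi$.
Then, after relabeling latent nodes, $\tilde\G=\G$ and
$\tilde H(\omega)=\Lambda^{-1}H(\omega)\Lambda$ for a rescaling $\Lambda$.
\end{defn}

In particular, any other graph that explains the data has more nodes or more
edges.

A \emph{linkage} of $S\subset\V$ is a family of node-disjoint directed paths, one
from each node of $S$, each ending at the first sensor it meets. A path may
consist of a single node. The set $S$ is \emph{linkable} if it has a linkage. The
next fact is standard (see \cite{HGB}).

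\begin{lem}\label{lem:link}
The signatures of a linkable set are linearly independent for generic $\theta$.
\end{lem}
\begin{proof}
Put gain one on the edges of the linkage and zero elsewhere. By \eqref{eq:rec}
the signatures are then distinct unit vectors.
\end{proof}

\section{Learning $\G$ from the signatures}\label{sec:sig}

\emph{Given the signatures up to order and scale, determine $\G$.} By
\eqref{eq:rec}, each node gives a short linear relation among the signatures. The
following assumption makes these the shortest relations. It plays the role of
the bottleneck condition of \cite{AHZ}.

\begin{assum}\label{as:cut}
For every node $v$ and every nonempty set $X$ of latent nodes with $v\notin X$, we
have $|\partial(X\cup\{v\})|>\deg v$.
\end{assum}

\begin{lem}\label{lem:sparse}
Let Assumption~\ref{as:cut} hold and let $A=A(\theta)$ with $\theta$ generic.
Suppose that $\lambda\in\C^\V$ is nonzero at $v$, vanishes on $O\setminus\{v\}$,
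and is not a multiple of $\bb_v$. Then $A\lambda$ has at least $\deg v+2$ nonzero
entries.
\end{lem}
\begin{proof}
Let $X$ be the support of $\lambda$, and let $Z$ be the set of rows in
$X\cup\partial X$ where $A\lambda$ vanishes. For nonempty $Z'\subset Z$, let
$X(Z')\ne\emptyset$ be the set of columns in $X$ with a nonzero entry in some row
of $Z'$.

Suppose $|Z|\ge|X|$, and take a minimal nonempty $Z'$ with $|X(Z')|\le|Z'|$. By
minimality and Hall's theorem, the submatrix of $A$ on $Z'\times X(Z')$ is square
and has a transversal of nonzero entries. It is then generically nonsingular,
because every matrix with the zero pattern of $A$ is a row scaling of some
$A(\theta)$. But it annihilates the restriction of $\lambda$ to $X(Z')$, which is
nonzero. So $|Z|<|X|$, and $A\lambda$ has at least $|\partial X|+1\ge\deg v+2$
nonzero entries.
\end{proof}

We also need an infinitesimal form of recovery, in which only some signatures are
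given.

\begin{defn}
A set $B\subset\V$ is an \emph{anchor} if, for generic $\theta\in\Theta$, the only
direction $\dot\theta$ along $\Theta$ with $\dot g_k\in\C g_k$ for all $k\in B$ is
$\dot\theta=0$.
\end{defn}

To prove that $\dot\theta=0$ it is enough to show that
\begin{equation}\label{eq:gauge}
\dot A=\diag(\alpha)A+A\diag(\beta)\quad\text{for some $\alpha,\beta$ with
$\beta=0$ on $O$.}
\end{equation}
Indeed, $\dot A$ has zero diagonal, so $\alpha=-\beta$ and
$\dot A_{ij}=A_{ij}(\beta_j-\beta_i)$. These entries vanish on the forest that
defines $\Theta$, so $\beta=0$.

\begin{thm}\label{thm:sig}
Let Assumption~\ref{as:cut} hold and let $\theta$ be generic.
\begin{enumerate}
\item[(a)] Suppose that another network on $n$ nodes has $\tilde G=G\Pi\Sigma$,
where $\Pi$ is a permutation matrix and $\Sigma$ is diagonal and invertible.
Suppose that $\tilde A$ has no more nonzero entries than $A$. Then, after
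relabeling latent nodes, $\tilde A=\Lambda^{-1}A\Lambda$ for a rescaling $\Lambda$.
\item[(b)] The set $\V$ is an anchor.
\end{enumerate}
\end{thm}
\begin{proof}
(a) The invertible matrix $\Lambda=A^{-1}\Pi\Sigma\tilde A$ satisfies
$P\Lambda=\tilde G\tilde A=P$, so its rows in $O$ are those of the identity.
Relabeling the latent nodes of the second network permutes the latent columns of
$\Lambda$. Since $\det\Lambda\ne0$, we may thus assume that the diagonal of
$\Lambda$ has no zeros. By Lemma~\ref{lem:sparse}, column $v$ of $A\Lambda$ has at
least $\deg v+1$ nonzero entries, with equality only if column $v$ of $\Lambda$ is
a multiple of $\bb_v$. But $A\Lambda=\Pi\Sigma\tilde A$ has no more nonzero entries
than $A$. Hence $\Lambda$ is diagonal.

We fix $\Pi$ by the cycle-product argument of \cite{RHPM}. Since all cycle gains
have modulus less than one, the diagonal of $A$ is its unique transversal whose
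product has largest modulus. The same is true of $\tilde A$. Scaling rows and
columns multiplies all these products by a common factor. So
$A\Lambda=\Pi\Sigma\tilde A$ forces $\Pi=I$, and the diagonal entries then give
$\Sigma=\Lambda$.

(b) Suppose $\dot G=-G\diag(\alpha)$. Differentiating $GA=P$ gives $GZ=0$ for
$Z=\dot A-\diag(\alpha)A$. Column $v$ of $Z$ is therefore $A\lambda$ with
$\lambda=0$ on $O$. For every scalar $c$, the vector $A(\lambda+c\bb_v)$ is
supported on $v$ and its children. Choosing $c\neq-\lambda_v$ and applying
Lemma~\ref{lem:sparse} gives $\lambda=\beta_v\bb_v$, with $\beta_v=0$ if $v\in O$.
This is \eqref{eq:gauge}.
\end{proof}

\section{Topology learning from the observed spectrum}\label{sec:main}

\emph{Given $\Phi$, determine the signatures and hence $\G$.} The block
$\Phi_{ab}$ is a single element of a space spanned by $n$ rank-one matrices, and
this space changes from block to block. We first show that such a space
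determines its generators. We then show that $\Phi$ determines the space.

Throughout this section $\theta$ and $\eta$ are independent vectors of gains, and
we write $g_k=g_k(\theta)$ and $f_k=g_k(\eta)$.

\subsection{Identifying the rank-one terms}

A \emph{district} is a set of nodes each of which has a directed path to a sensor
inside the set. Given disjoint districts, we define \emph{drainage gains} as
follows. Each latent node in a district has gain one on the first edge of a
shortest such path. All other edges leaving nodes of the districts have gain zero.
By \eqref{eq:rec}, a node $k$ of a district then has signature $\bb_{\pi(k)}$,
where $\pi(k)$ is a sensor in the same district.

\begin{assum}\label{as:district}
$\V$ can be partitioned into districts so that the union of any one or two of them
is linkable.
\end{assum}

\begin{lem}\label{lem:rankone}
Let Assumption~\ref{as:district} hold and let $(\theta,\eta)$ be generic. If
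$\sum_kc_k\,g_k\otimes f_k$ has rank at most one, then at most one $c_k$ is
nonzero. In particular, the matrices $g_k\otimes f_k$ are linearly independent.
\end{lem}
\begin{proof}
Consider the symmetric bilinear map of \cite{DL},
$\Psi(x\otimes y,x'\otimes y')=(x\wedge x')\otimes(y\wedge y')$. If
$W=\sum_kc_kg_k\otimes f_k$ has rank at most one, then
\[
0=\Psi(W,W)=2\sum_{k<l}c_kc_l\,(g_k\wedge g_l)\otimes(f_k\wedge f_l).
\]
It suffices to find one pair $(\theta,\eta)$ for which the tensors in this sum are
independent.

Fix a generic $\theta$, let $\eta^0$ be the drainage gains, and put
$\eta=\eta^0+\epsilon(\theta-\eta^0)$. Each $f_k$ is rational in $\epsilon$ and
equals $\bb_{\pi(k)}$ at $\epsilon=0$. No product $f_k\wedge f_l$ with $k\ne l$
vanishes identically, since $\{k,l\}$ is linkable and Lemma~\ref{lem:link} applies
at $\epsilon=1$. Divide each $f_k$ by its coordinate $\pi(k)$, and let
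$w_{kl}\neq0$ be the lowest-order Taylor coefficient of $f_k\wedge f_l$ at
$\epsilon=0$.

If $\pi(k)\ne\pi(l)$, then $w_{kl}=\bb_{\pi(k)}\wedge\bb_{\pi(l)}$. If
$\pi(k)=\pi(l)=o$, let $u$ be the lowest-order coefficient of $f_l-f_k$. It is
nonzero and has $u_o=0$, so $f_k\wedge f_l=f_k\wedge(f_l-f_k)$ gives
$w_{kl}=\bb_o\wedge u$. In both cases, the coefficient $w_{kl}^{oo'}$ of
$\bb_o\wedge\bb_{o'}$ can be nonzero only if $k$ and $l$ both lie in
$S=\pi^{-1}\{o,o'\}$.

Suppose now that $\sum_{k<l}c_{kl}(g_k\wedge g_l)\otimes w_{kl}=0$. The coefficient
of $\bb_o\wedge\bb_{o'}$ is
\[
\sum_{k<l,\ k,l\in S}c_{kl}\,w_{kl}^{oo'}\,g_k\wedge g_l=0 .
\]
The set $S$ lies in a union of two districts, so its signatures are independent,
and so are their pairwise exterior products. Thus $c_{kl}w_{kl}^{oo'}=0$ for all
$k,l,o,o'$, and every $c_{kl}$ vanishes. The tensors $(g_k\wedge g_l)\otimes w_{kl}$
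are therefore independent. They are limits of nonzero multiples of the tensors
$(g_k\wedge g_l)\otimes(f_k\wedge f_l)$, which are hence independent for small
$\epsilon\ne0$.
\end{proof}

\subsection{Detaching groups of nodes}

The next definition describes groups of nodes whose contribution to a block can be
separated from that of all other nodes.

\begin{defn}
A set $Y\subset\V$ is \emph{detachable} if there exist
\begin{enumerate}
\item[(i)] a linkage of $Y$, with node set $R$,
\item[(ii)] a partition of $\V\setminus R$ into districts, and
\item[(iii)] an assignment of each $v\in R\setminus Y$ to a district that contains
a child of the predecessor of $v$ on its path,
\end{enumerate}
such that each district, together with $Y$ and the nodes assigned to that
district, is linkable.
\end{defn}

If $Y\subset O$, then $R=Y$ and (iii) is empty.

\begin{lem}\label{lem:detach}
Let $Y$ be detachable and let $(\theta,\eta)$ be generic. Write $[g_k]$ and $[f_k]$
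for the classes modulo $\spn\{g_y:y\in Y\}$ and $\spn\{f_y:y\in Y\}$. Then the
tensors $[g_k]\otimes[f_k]$, $k\notin Y$, are linearly independent.
\end{lem}
\begin{proof}
Let $g_Y$ and $f_Y$ be the exterior products of the signatures of $Y$. When both
are nonzero, the claim is equivalent to the independence of the tensors
$(g_Y\wedge g_k)\otimes(f_Y\wedge f_k)$, $k\notin Y$. It is therefore enough to
prove it for one pair $(\theta,\eta)$ with $g_Y,f_Y\neq0$.

Take $\theta$ generic. For $\eta$, use drainage gains on $\V\setminus R$. On each
path $u_0\to\dots\to u_r$ of the linkage, put gain one on the path edges. For
$0\le i<r$, put gain $\epsilon^{-i}$ on an edge $u_i\to w_i$, where $w_i$ lies in
the district to which $u_{i+1}$ is assigned, and define $\pi(u_{i+1})=\pi(w_i)$.
All other gains are zero. The edges used form no cycle, and \eqref{eq:rec} gives
\[
f_{u_r}=\bb_{u_r},\qquad f_{u_i}=f_{u_{i+1}}+\epsilon^{-i}\,\bb_{\pi(u_{i+1})}.
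\]
So the $f_y$, $y\in Y$, together with the $\bb_o$, $o\in O\setminus R$, form a basis
of $\C^m$. Identify the quotient with the span of the latter vectors. Since
$[f_{u_0}]=0$,
\[
-\epsilon^{i}\,[f_{u_{i+1}}]=\sum_{j\le i}\epsilon^{i-j}\,\bb_{\pi(u_{j+1})}
\longrightarrow\bb_{\pi(u_{i+1})}\qquad(\epsilon\to0).
\]
Thus, for each $k\notin Y$, a nonzero multiple of $[g_k]\otimes[f_k]$ tends to
$[g_k]\otimes\bb_{\pi(k)}$. These limits are independent by Lemma~\ref{lem:link},
because $Y\cup\pi^{-1}(o)$ is linkable for each $o$. Any sufficiently small
$\epsilon\neq0$ gives the required pair.
\end{proof}

\begin{assum}\label{as:period}
There are detachable sets $Y_1,\dots,Y_t$ whose union is an anchor, and
$T\ge2t+1$.
\end{assum}

By Theorem~\ref{thm:sig}(b), the union may always be taken to be $\V$ if
Assumption~\ref{as:cut} holds and such a cover exists. All three assumptions are
then purely combinatorial. A smaller anchor permits a shorter period.

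\subsection{From local to global uniqueness}

Treat the conjugate gains in \eqref{eq:spec} as separate variables. This gives a
rational map $F$ with rational coefficients and blocks
\[
F_{ab}=\sum_kd_k^{ab}\,g_k(\theta_a)\otimes g_k(\eta_b),\qquad
\theta_a,\eta_b\in\Theta,\quad d_k^{ab}\in\C .
\]
Its domain has complex dimension $N(\G)$.

\begin{lem}\label{lem:local}
Let Assumptions~\ref{as:district} and~\ref{as:period} hold. At a generic point the
differential of $F$ is injective. The vectors in its image that vanish outside
block $(0,0)$ are exactly those whose block $(0,0)$ lies in the $n$-dimensional
space $\spn\{g_k(\theta_0)\otimes g_k(\eta_0):k\in\V\}$.
\end{lem}
\begin{proof}
Say that block $(a,b)$ has type $i\in\{1,\dots,t\}$ if $b-a\equiv2i-1$ or $2i$
modulo $T$. Since $T\ge2t+1$, no block has two types and no diagonal block has a
type. Let $F^\circ$ be the map that sends the gains, and the $d_k^{ab}$ of the typed
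blocks, to the typed blocks of $F$.

We show that the differential of $F^\circ$ is injective at one point, and hence
generically. This proves the lemma. Indeed, a direction that leaves all
off-diagonal blocks fixed then leaves all gains fixed. Each block then changes by
$\sum_k\dot d_k^{ab}g_k(\theta_a)\otimes g_k(\eta_b)$, and these $n$ matrices are
independent by Lemma~\ref{lem:rankone}.

Take $\theta_a=\theta$ and $\eta_b=\eta$ for all $a,b$, with $(\theta,\eta)$ generic
in $\Theta^2$. In a block of type $i$, let $d_k^{ab}$ be generic for $k\in Y_i$ and
zero otherwise. Consider a vector in the kernel of the differential, and write
$\dot g_k^a$ and $\dot f_k^b$ for the derivatives of the signatures along
$\dot\theta_a$ and $\dot\eta_b$. For a block of type $i$, with $Y=Y_i$,
\begin{equation}\label{eq:lin}
\sum_{k\in Y}d_k^{ab}\big(\dot g_k^a\otimes f_k+g_k\otimes\dot f_k^b\big)
+\sum_{k\in\V}\dot d_k^{ab}\,g_k\otimes f_k=0 .
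\end{equation}
Pass to the quotients of Lemma~\ref{lem:detach} in both factors. The first sum
disappears, so $\dot d_k^{ab}=0$ for $k\notin Y$. Next pass to the quotient in the
first factor only. This gives $\sum_{k\in Y}d_k^{ab}[\dot g_k^a]\otimes f_k=0$. The
$f_k$, $k\in Y$, are independent, so $[\dot g_k^a]=0$ for $k\in Y$. The same holds
for $\dot f_k^b$. We may therefore write
\[
\dot g_k^a=\sum_{l\in Y}p^a_{lk}\,g_l,\qquad
\dot f_l^b=\sum_{k\in Y}q^b_{lk}\,f_k\qquad(k,l\in Y).
\]
For $k\neq l$, the coefficient of $g_l\otimes f_k$ in \eqref{eq:lin} is
\[
d_k^{ab}\,p^a_{lk}+d_l^{ab}\,q^b_{lk}=0 .
\]
For fixed $k$ and $l$, these are $2T$ equations in $2T$ unknowns. The blocks of type
$i$ are the edges of a single cycle through all $T$ row indices and all $T$ column
indices. The determinant of the system is thus a signed sum of two distinct
monomials in the $d_k^{ab}$ and $d_l^{ab}$, and is nonzero. Hence
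$p^a_{lk}=q^b_{lk}=0$ for $k\ne l$.

We have shown that $\dot g_k^a\in\C g_k$ and $\dot f_k^b\in\C f_k$ for all $a,b$ and
all $k\in Y_1\cup\dots\cup Y_t$. This set is an anchor, so
$\dot\theta_a=\dot\eta_b=0$. Finally, \eqref{eq:lin} and Lemma~\ref{lem:rankone}
give $\dot d_k^{ab}=0$.
\end{proof}

\begin{thm}\label{thm:main}
Consider the system \eqref{eq:model} on a directed graph $\G$ with sensors $O$ and
period $T$, such that Assumptions~\ref{as:cut}, \ref{as:district}
and~\ref{as:period} hold. Then the network is identified at $\omega$ whenever its
parameters at $\omega$ lie outside a proper real algebraic set that depends only on
$\G$, $O$ and $T$.
\end{thm}
\begin{proof}
Suppose first that the real parameters are algebraically independent over $\Q$.
Then so are the entries of $\theta_a$, $\eta_b=\overline{\theta_b}$ and $D_k$, which
arise from them by an invertible linear change over $\Q(\iota)$. The exceptional
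sets in the preceding results are defined over $\Q$, so these results apply at the
true parameters, rescaled into $\Theta$ where needed.

Let $\M(\G)$ be the Zariski closure of the image of $F$. It is an irreducible
variety defined over $\Q$, and has dimension $N(\G)$ by Lemma~\ref{lem:local}. Every
polynomial over $\Q$ that vanishes at $\Phi$ vanishes on $\M(\G)$. In particular,
$\Phi$ is a smooth point of $\M(\G)$, and the tangent space there is the image of
the differential of $F$.

\emph{The two varieties coincide.} Let $\tilde\G$, with $\tilde n$ nodes, be as in
Definition~\ref{def:id}. The variety $\M(\tilde\G)$ contains the values of the
formula for $\tilde F$ at all gains with invertible $\tilde A$, because the gains
that can be rescaled into $\tilde\Theta$ are dense. So it contains $\Phi$, and
therefore $\M(\G)$. It is irreducible, and
\[
N(\G)=\dim\M(\G)\le\dim\M(\tilde\G)\le N(\tilde\G)\le N(\G).
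\]
Hence $\M(\tilde\G)=\M(\G)$, and $\dim\M(\tilde\G)=N(\tilde\G)=N(\G)$.

\emph{The second network has at most $n$ nodes.} By the last equality, the
differential of $\tilde F$ is generically injective. The derivatives with respect to
the $\tilde d_k^{00}$ then give $\tilde n$ independent tangent vectors supported on
block $(0,0)$, at a generic point of the common variety. By Lemma~\ref{lem:local},
$\tilde n\le n$.

\emph{The signatures coincide.} Let $g_l$ and $\tilde g_k$ be the actual signatures
of the two networks at $\omega$. Varying $\tilde d_k^{00}$ traces a line through
$\Phi$ inside $\M(\tilde\G)=\M(\G)$. Its direction is $\tilde g_k\tilde g_k^*$, placed
in block $(0,0)$. By Lemma~\ref{lem:local}, $\tilde g_k\tilde g_k^*$ lies in the span
of the $g_lg_l^*$. By Lemma~\ref{lem:rankone}, it is a multiple of one of them. Now
\[
\sum_l d_l^{00}\,g_lg_l^*=\Phi_{00}=\sum_k\tilde d_k^{00}\,\tilde g_k\tilde g_k^* ,
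\]
where the $g_lg_l^*$ are independent and all $d_l^{00}$ are nonzero. So each $g_l$ is
a nonzero multiple of some $\tilde g_k$. Since $\tilde n\le n$, we get $\tilde n=n$
and $\tilde G=G\Pi\Sigma$. Also $|\tilde\E|=|\E|$, because $N(\tilde\G)=N(\G)$.
Theorem~\ref{thm:sig}(a) gives $\tilde A=\Lambda^{-1}A\Lambda$ after relabeling.
Thus $\E\subset\tilde\E$, and the two graphs are equal.

Finally, Definition~\ref{def:id} involves finitely many graphs. By the
Tarski--Seidenberg theorem, the parameters at which identification fails form a
semialgebraic set. This set contains no point with algebraically independent
coordinates. It therefore has empty interior and lies in a proper algebraic set.
\end{proof}

One generic frequency thus determines the graph, and each link is determined, up to
rescaling and relabeling, at every generic frequency. Theorem~\ref{thm:main} also
gives an estimator, stated as Algorithm~1 in Appendix~\ref{app:alg}.

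\begin{cor}\label{cor:cons}
Let the network be identified at $\omega$. For each graph $\tilde\G$, fix a compact
set $K(\tilde\G)$ of parameters obeying the conventions, with the true parameters in
$K(\G)$. Suppose that, as the record grows, $\tau\to0$ and the spectral estimate
satisfies $\|\hat\Phi-\Phi\|/\tau\to0$ in probability. Then Algorithm~1 returns $\G$,
up to the labels of latent nodes, with probability tending to one.
\end{cor}
\begin{proof}
The true graph passes the test of the algorithm once $\|\hat\Phi-\Phi\|\le\tau$.
There are finitely many other graphs with $N(\tilde\G)\le N(\G)$ that are not
relabelings of $\G$. For each of them, the spectra produced by $K(\tilde\G)$ form a
compact set that does not contain $\Phi$. All of them fail the test once $\tau$ and
$\|\hat\Phi-\Phi\|$ are small.
\end{proof}

\section{Results for lattices and expanders}\label{sec:results}

In a \emph{bidirected} network, each undirected edge stands for two directed edges
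with unrelated filters. The competing networks in Definition~\ref{def:id} remain
arbitrary directed graphs.

\subsection{Reconstruction of a lattice from its boundary}

\begin{thm}\label{thm:lattice}
Let $\G$ be the bidirected nearest-neighbor graph on the box
$\prod_{i=1}^{\nu}\{1,\dots,L_i\}$, where $\nu\ge2$ and all $L_i\ge3$. Let $O$ be the
boundary of the box.
\begin{enumerate}
\item[(a)] The conclusion of Theorem~\ref{thm:main} holds for every $T\ge5$.
\item[(b)] Let $\nu=2$ and $L_1=L_2=L$, and add any directed edges to $\G$. If the
resulting graph satisfies Assumption~\ref{as:cut}, the conclusion holds for it for
every $T\ge4L-3$.
\end{enumerate}
\end{thm}
\begin{proof}
\emph{Assumption~\ref{as:cut}.} Let $X$ be a nonempty set of interior nodes and
$v\notin X$. Suppose $X=\{y\}$. Then $v$ and $y$ are either adjacent with no common
neighbor, or nonadjacent with at most two. In both cases
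$|\partial\{v,y\}|\ge\deg v+2\nu-2>\deg v$.

If $|X|\ge2$, some coordinate takes two values on $X$. Each of the two corresponding
hyperplanes contains $2(\nu-1)$ nodes of $\partial X$, one beyond each extreme of $X$
within the hyperplane. Two more lie beyond the extremes of that coordinate. Hence
$|\partial(X\cup\{v\})|\ge4\nu-3>2\nu\ge\deg v$.

\emph{Assumption~\ref{as:district}.} Take as districts the lines parallel to the
first axis. Two of them differ in some other coordinate. Link them to the boundary
by moving their nodes apart along that coordinate.

\emph{Two detachable sets cover $O$.} Let $Y_1\subset O$ consist of the nodes with
some coordinate equal to $1$. Partition the other nodes into segments parallel to the
first axis. These are districts. A segment can be linked to the boundary by increasing
the second coordinate, and these paths avoid $Y_1$. So $Y_1$ is detachable. By
symmetry, so is the set $Y_2$ of nodes whose $i$th coordinate equals $L_i$ for some
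$i$.

\emph{The set $O$ is an anchor.} We adapt the layer stripping of Curtis and Morrow
\cite{CM} to nonsymmetric gains. Suppose $\dot g_k=\gamma_kg_k$ for $k\in O$. Put
$\gamma=0$ off $O$ and $Z=\dot A+\diag(\gamma)A$. Since
$\dot G-G\diag(\gamma)=-GZA^{-1}$, we have $GZA^{-1}P^\top=0$. Equivalently,
\begin{equation}\label{eq:orth}
u^\top Zw=0\quad\text{whenever $u^\top A$ and $Aw$ vanish at all latent nodes.}
\end{equation}
This property is preserved if we subtract from a latent row or column of $Z$ a
multiple of the same row or column of $A$. We show that such operations reduce $Z$ to
zero. This gives \eqref{eq:gauge}, and hence $\dot\theta=0$.

The \emph{level} of a node is the sum of its coordinates. Let $\Delta$ be the set of
the $\nu$ standard basis vectors of $\Z^\nu$. For a latent node $j$ on level $s+1$,
let $\rho_j$ be column $j$ of $A$ restricted to level $s$. Its support is exactly
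$j-\Delta$. Consider a combination $c=\sum_{j\in J}c_j\rho_j$ with $J\ne\emptyset$ and
all $c_j\neq0$. For a generic linear form $\varphi$, the point of $J-\Delta$ that
maximizes $\varphi$ arises from a single term, so it lies in the support of $c$. This
has three consequences.
\begin{enumerate}
\item[(1)] The vectors $\rho_j$ are independent.
\item[(2)] If $c$ is supported in $j_0-\Delta$ for some $j_0\in\Z^\nu$, then
$\max_J\varphi\le\varphi(j_0)$ for all generic $\varphi$. Hence $J=\{j_0\}$.
\item[(3)] By (2), and since $\nu\geq2$, $c$ is not supported on a single node.
\end{enumerate}

Assume inductively that $Z_{kl}=0$ whenever the levels of $k$ and $l$ sum to less than
$2s$. This is vacuous for the lowest level. Let $u$ be a vector on level $s$ with
$u^\top\rho_j=0$ for all latent $j$ on level $s+1$. Extend it by zero to the higher
levels. By (1), it can be extended downward one level at a time so that $u^\top A$
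vanishes at all latent nodes. Then \eqref{eq:orth} becomes
\[
\sum_{k\text{ on level }s}u_k\Big(Z_{kk}w_k+\sum_{j\text{ on level }s+1}Z_{kj}w_j\Big)=0 .
\]
Levels $s$ and $s+1$ together are linkable: move the first downward and the second
upward along the first axis. By Lemma~\ref{lem:link} applied to $A^\top$, the vectors
$w$ allowed in \eqref{eq:orth} take arbitrary values on these two levels. So
$u_kZ_{kk}=0$ for each $k$, and $\sum_ku_kZ_{kj}=0$ for each $j$.

As this holds for all the above $u$, the vectors $Z_{kk}\bb_k$, and the columns $j$ of
$Z$ restricted to level $s$, lie in the span of the vectors $\rho$. By (3),
$Z_{kk}=0$. By (2), the restricted column $j$ is zero if $j\in O$, and is a multiple
of $\rho_j$ if $j$ is latent. Column operations on level $s+1$ thus remove all entries
$Z_{kj}$ with $k$ on level $s$ and $j$ on level $s+1$. The transposed argument removes
the entries $Z_{jk}$ by row operations on level $s+1$. Neither kind of operation
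disturbs an entry already removed. This completes the induction.

Assumption~\ref{as:period} now holds with $t=2$, which proves (a).

(b) Districts, linkable sets and detachable sets remain so when edges are added. By
Theorem~\ref{thm:sig}(b), it suffices to cover the lattice by $2L-2$ detachable sets.
We use $Y_1$, $Y_2$, and two sets for each interior column $j$: its interior nodes in
the even rows, and those in the odd rows.

Let $Y$ be one of the latter sets, and link it to the left side along the rows. As
districts take the columns to the right of $j$ and, in each row not meeting $Y$, the
segment formed by columns $1,\dots,j$. Assign the path nodes of each row to the segment
in the row just below. A column district together with $Y$ is linked by moving the two
apart horizontally. For a segment together with its assigned nodes and $Y$, move the
nodes of column $j$ to the right, the assigned nodes up, and the other nodes of the
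segment down. So $Y$ is detachable.
\end{proof}

\subsection{Reconstruction of an expander from arbitrary sensors}

\begin{thm}\label{thm:expander}
There is an absolute constant $C$ with the following property. Let $\G$ be a
bidirected $d$-regular graph on $n$ nodes, with $d\ge1000$. Suppose that all adjacency
eigenvalues but the largest have modulus at most $d/100$, and that any two nodes have
at most $d/2$ common neighbors. Then the conclusion of Theorem~\ref{thm:main} holds for
every set $O$ of size
\[
m\ge C\max\{\sqrt n,\ n/T,\ d\}.
\]
\end{thm}

For each sufficiently large fixed $d$, a random $d$-regular graph meets these hypotheses
with probability tending to one. The eigenvalue bound follows from Friedman's bound
$2\sqrt{d-1}+o(1)$ \cite{Fri}.

\begin{proof}
Color the nodes independently and uniformly with five colors. By the Chernoff bound, a
given node has fewer than $d/10$ neighbors of some color with probability at most
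$5e^{-d/40}$. Each such event is independent of all but at most $d^2$ others. By the
local lemma \cite{AS}, we can fix a coloring in which every node has at least $d/10$
neighbors in each class.

Let $\Gamma(X)$ be the set of nodes adjacent to a node of $X$. The expander mixing lemma
\cite{AS} states that the number of adjacent pairs in $X\times X'$ differs from
$d|X||X'|/n$ by at most $(d/100)\sqrt{|X||X'|}$. It gives two facts.
\begin{enumerate}
\item[(E1)] $|\Gamma(X)\cap U|\ge\min\{4|X|,n/16\}$ for every set $X$ and every class $U$.
\item[(E2)] Any two sets of at least $n/48$ nodes are joined by an edge.
\end{enumerate}
Fact (E2) is immediate. For (E1), take $X'=\Gamma(X)\cap U$. There are at least $d|X|/10$
adjacent pairs, so $|X'|<4|X|$ implies $1/10\le|X'|/n+1/50$.

\emph{Assumption~\ref{as:cut}.} Let $X$ have at least two nodes and at most one sensor. We
show that $|\partial X|>d$. If $|X|<d/2$, this holds because two nodes together have at
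least $3d/2$ neighbors. Otherwise suppose $|\partial X|\le d$. The set
$X'=\V\setminus(X\cup\partial X)$ has at least $m-1-d\ge d/2$ nodes. Then
$|\Gamma(X)|\le3|X|$ and $|\Gamma(X')|\le3|X'|$. By (E1), both sets have at least $n/48$
nodes. No edge joins them, which contradicts (E2).

\emph{Preparation.} Put $\mu=\lfloor m/32\rfloor$ and $\ell=2\lceil\log_2n\rceil+1$. Choose
a set $O_0$ of $\mu$ sensors that lie in one class. Lemma~\ref{lem:route} in
Appendix~\ref{app:route} shows that any set of at most $\mu/2$ nodes that avoids a class $U$
can be joined to $O_0$ by disjoint paths of length at most $\ell$ with interior in $U$.

Each class $U$ induces a graph with a spanning tree of maximum degree at most four. To see
this, suppose that deleting $Z\subset U$ leaves at least $2\max\{|Z|,1\}$ components. Group
them into two nonempty sets $X,X'$ of at least $|Z|$ nodes each. Then
$|\Gamma(X)\cap U|\le2|X|$, so $|X|\ge n/32$ by (E1). The same holds for $X'$, which
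contradicts (E2). So $U$ is connected, and deleting $Z$ leaves at most $2|Z|+2$ components.
Win's theorem \cite{Win} states that a connected graph with this property has a spanning tree
of maximum degree at most four.

Put $s=\lceil4n/\mu\rceil$. For large $C$ each class has at least $n/16\geq s$ nodes, and its
tree can be cut into connected \emph{pieces} of between $s$ and $4s$ nodes. Indeed, root the
tree at a leaf, repeatedly remove a minimal subtree of descendants with at least $s$ nodes,
and add the remainder to the last subtree removed. There are at most $\mu/4$ pieces in all.

\emph{Districts.} Let $Y$ be a set of at most $\mu/4$ nodes of one class, possibly empty.
Reserve two classes that together contain $Y$ and $O_0$. One of them, $U$, is disjoint from
$Y$. Call the other three classes free. Choose one node from each piece of the free classes,
and join these nodes and $Y$ to $O_0$ through $U$ by Lemma~\ref{lem:route}. Each piece together
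with its path is a district. Stop the paths from $Y$ at their first sensors, and let $R$ be
their node set. It lies in the reserved classes.

Let $U_1$ be a free class. By (E1), $|\Gamma(X)\cap U_1|\ge|X|/16$ for every $X$. Hall's theorem
gives a map $\sigma:\V\to U_1$ that sends each node to a neighbor and takes each value at most
16 times. Add each node $v\notin R$ that is not yet in a district to the district of
$\sigma(v)$. Assign each $v\in R\setminus Y$ to the district of $\sigma(u)$, where $u$ is the
predecessor of $v$.

A district with its assigned nodes meets only one free class and has at most $68s+\ell$ nodes.
This is at most $\mu/8$ when $C$ is large, since $n\geq m\ge C\sqrt n$. So the union of $Y$ and
any two districts with their assigned nodes has at most $\mu/2$ nodes and avoids a free class.
By Lemma~\ref{lem:route}, it is linkable.

Taking $Y=\emptyset$ gives Assumption~\ref{as:district}. In general, we have shown that $Y$ is
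detachable. Hence $\V$ is a union of $t\le5+n/\lfloor\mu/4\rfloor=O(n/m)$ detachable sets, and
$T\ge Cn/m\ge2t+1$ for large $C$. By Theorem~\ref{thm:sig}(b), Assumption~\ref{as:period} holds.
\end{proof}

\subsection{Necessary numbers of sensors}

The matrix $\Phi$ contains $m^2T^2$ real numbers. Even when the graph is known, it can determine
the rescaled gains and the input spectra on an open set of parameters only if $N(\G)\le m^2T^2$,
that is, only if
\[
m^2\ge n+\frac{2(|\E|-n+m)}{T}.
\]
So $m\ge\sqrt n$ is necessary for every period. The boundary of a square lattice is within a
factor four of this bound. Theorem~\ref{thm:expander} attains its order when $d=O(\sqrt n)$ and
$T\ge\sqrt n$. When $d$ is proportional to $m$, the inequality forces $T$ to be at least of order
$n/m$, which matches the period required in Theorem~\ref{thm:expander}. These lower bounds concern
the recovery of gains and spectra, and not that of the graph alone.

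\section{Conclusions}\label{sec:concl}

Under cyclostationary excitation, passive second-order measurements can determine a loopy network
with arbitrary link dynamics although almost all of its nodes are latent. Period five suffices for
a lattice of any size measured on its boundary. On strong expanders, a longer period can be traded
for fewer sensors, wherever they are placed.

Our conditions are sufficient, and we do not claim that they are necessary. Genericity refers to
independent link values at the $T$ coupled frequencies and to generic cyclic spectra at all nodes.
Stationary inputs and low-order link models may lie in the exceptional set, so the results
complement those of \cite{DDS} for trees and do not contain them. Algorithm~1 is an exhaustive
search, and we prove no bound on its sample complexity. An efficient algorithm remains to be found,
and we do not know whether a bounded period suffices for bounded-degree expanders with $O(\sqrt n)$
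sensors.

\appendix

\section{Routing lemma for Theorem~\ref{thm:expander}}\label{app:route}

\begin{lem}\label{lem:route}
Assume (E1) and (E2), and let $|O_0|=\mu\le n/32$. Let $U$ be a class, and let $S$ be a set of at
most $\mu/2$ nodes that is disjoint from $U$. Then there are node-disjoint paths from the nodes of
$S$ to $O_0$, each with interior in $U$ and with at most $\ell=2\lceil\log_2n\rceil+1$ edges.
\end{lem}
\begin{proof}
Nodes of $S\cap O_0$ use trivial paths. Put $U'=U\setminus O_0$. Form a bipartite graph with left
side $(S\setminus O_0)\cup U'$ and right side $U'\cup(O_0\setminus S)$. Join adjacent nodes at cost
one, and join the two copies of each node of $U'$ at cost zero. Every node of $U$ has a right copy,
and the right side exceeds the left by at least $\mu/2$ vertices. Following a matching that covers
the left side, starting from $S\setminus O_0$, gives disjoint paths to $O_0\setminus S$ with interior
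in $U'$.

Consider a matching that covers the left copy of $U'$ and misses some $v\in S\setminus O_0$. We claim
that it can be augmented at $v$ at an extra cost of at most $\ell$.

Put $X_0=\{v\}$. If some right vertex in $\Gamma(X_i)\cap U$ is unmatched, we have reached it from $v$
by an alternating walk. Otherwise let $X_{i+1}$ be the set of mates of these vertices. By (E1),
$|X_{i+1}|\ge\min\{4|X_i|,n/16\}$. In the other direction, let $W_0$ be the set of unmatched right
vertices, so that $|W_0|\ge\mu/2$. Let $W_{i+1}$ be the set of mates of the left vertices in
$\Gamma(W_i)\cap U'$. Inductively,
\[
|W_{i+1}|\ge\min\{4|W_i|,n/16\}-\mu\ge\min\{2|W_i|,n/32\}\ge\mu/2 .
\]
If no unmatched vertex has been reached by step $i=\lceil\log_2n\rceil$, then $X_i$ and $W_i$ both have
at least $n/32$ vertices, and (E2) gives an edge between them. In either case there is a walk from $v$
to an unmatched right vertex that makes at most $\ell$ steps from left to right and returns only along
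matching edges. A shortest such walk is an augmenting path. This proves the claim.

Starting from the zero-cost matching on $U'$, repeated augmentation covers the left side. Take a
matching of least cost that does so. Suppose that one of its paths has more than $\ell$ edges. Delete
that path, match its interior nodes to themselves, and augment at its first node. This lowers the
cost, which is a contradiction.
\end{proof}

\section{Algorithm 1}\label{app:alg}

\noindent\textbf{Input:} an estimate $\hat\Phi$ of \eqref{eq:spec}, a tolerance $\tau$, and the sets
$K(\tilde\G)$ of Corollary~\ref{cor:cons}.\\
\textbf{Output:} a directed graph, including its latent nodes.
\begin{enumerate}
\item List the graphs $\tilde\G$ with sensor set $O$ in order of increasing $N(\tilde\G)$.
\item For each graph in turn, minimize over $K(\tilde\G)$ the distance between $\hat\Phi$ and the
spectrum given by \eqref{eq:spec}.
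\item Return the first graph for which this distance is at most $\tau$.
\end{enumerate}

\begin{thebibliography}{99}
\bibitem{AHZ} J.~Adams, N.~R.~Hansen and K.~Zhang. Identification of partially observed linear
causal models: graphical conditions for the non-Gaussian and heterogeneous cases. \emph{NeurIPS}, 2021.
\bibitem{AS} N.~Alon and J.~H.~Spencer. \emph{The Probabilistic Method}. Wiley, 4th edition, 2016.
\bibitem{AFPA} M.~Anderson, G.-S.~Fu, R.~Phlypo and T.~Adal{\i}. Independent vector analysis:
identification conditions and performance bounds. arXiv:1303.7474.
\bibitem{BILL} E.~Bl{\aa}sten, H.~Isozaki, M.~Lassas and J.~Lu. Inverse problems for discrete heat
equations and random walks for a class of graphs. arXiv:2107.00494.
\bibitem{CO} L.~Chiantini and G.~Ottaviani. On generic identifiability of 3-tensors of small rank.
\emph{SIAM J. Matrix Anal. Appl.}, 33, 2012.
\bibitem{Con} R.~Connelly. Generic global rigidity. \emph{Discrete Comput. Geom.}, 33, 2005.
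\bibitem{CM} E.~B.~Curtis and J.~A.~Morrow. Determining the resistors in a network.
\emph{SIAM J. Appl. Math.}, 50, 1990.
\bibitem{DASZ} H.~Dai, I.~Albrecht, P.~Spirtes and K.~Zhang. Distributional equivalence in linear
non-Gaussian latent-variable cyclic causal models: characterization and learning. \emph{ICLR}, 2026.
arXiv:2603.04780.
\bibitem{DL} L.~De~Lathauwer. A link between the canonical decomposition in multilinear algebra and
simultaneous matrix diagonalization. \emph{SIAM J. Matrix Anal. Appl.}, 28, 2006.
\bibitem{DDS} H.~Doddi, D.~Deka and M.~V.~Salapaka. Topology learning of unknown networked linear
dynamical system excited by cyclostationary inputs. arXiv:2009.12667.
\bibitem{Fri} J.~Friedman. A proof of Alon's second eigenvalue conjecture and related problems.
\emph{Mem. Amer. Math. Soc.}, 195, 2008.
\bibitem{HGB} J.~M.~Hendrickx, M.~Gevers and A.~S.~Bazanella. Identifiability of dynamical networks
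with partial node measurements. arXiv:1803.05885.
\bibitem{JLV} N.~Johnston, B.~Lovitz and A.~Vijayaraghavan. Computing linear sections of varieties:
quantum entanglement, tensor decompositions and beyond. arXiv:2212.03851.
\bibitem{KNSK} S.~Khorasani, A.~Najar, S.~Salehkaleybar and N.~Kiyavash. Differentiable structure
learning for cyclic linear Gaussian models with latent confounders. arXiv:2609.38618.
\bibitem{MS} D.~Materassi and M.~V.~Salapaka. On the problem of reconstructing an unknown topology via
locality properties of the Wiener filter. \emph{IEEE Trans. Automat. Control}, 57, 2012.
\bibitem{RHPM} D.~Rothenh\"ausler, C.~Heinze, J.~Peters and N.~Meinshausen. backShift: learning causal
cyclic graphs from unknown shift interventions. \emph{NIPS}, 2015.
\bibitem{TDCS} S.~Talukdar, D.~Deka, M.~Chertkov and M.~V.~Salapaka. Topology learning of radial
dynamical systems with latent nodes. arXiv:1803.02793.
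\bibitem{VDS} M.~S.~Veedu, H.~Doddi and M.~V.~Salapaka. Topology learning of linear dynamical systems
with latent nodes using matrix decomposition. \emph{IEEE Trans. Automat. Control}, 67, 2022.
\bibitem{Win} S.~Win. On a connection between the existence of $k$-trees and the toughness of a graph.
\emph{Graphs Combin.}, 5, 1989.
\end{thebibliography}

\end{document}
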